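# The Optimal Tradeoff between Passes and Minibatch Size in Finite-Sum Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic proximal sampler of Huang et al. (2024) samples from $p_*\propto\exp(-\frac1n\sum_i f_i)$ by holding a minibatch and querying it many times. Its guarantee requires a minibatch of size $\tilde O(S\epsilon^{-2})$, where $S$ is the gradient variance divided by the log-Sobolev constant. For a typical Bayesian posterior, this is the whole data set. In this paper, we determine how large a minibatch any sampler must hold when it makes $P\ge2$ passes over the data. For strongly log-concave targets with condition number $\kappa$, and for large enough dimension and noise, the answer is
$$\tilde\Theta\Big(\min\Big\{n,\ 1+\frac{\kappa^2}{P^4}\Big(\frac{S}{\kappa^2}\Big)^{1/P}\Big\}\Big).$$
The dimension $d$ and the total variation error $\epsilon$ enter only through logarithms. Our algorithm computes an entire Langevin path as the solution of a monotone equation, then removes the remaining error with a minibatch rejection test. Our lower bound covers all randomized algorithms that make polynomially many queries. For non-log-concave targets satisfying a log-Sobolev inequality, we give a stochastic proximal sampler with minibatch size $\tilde O(\kappa^{2-2/P}S^{1/P}+\kappa^2d)$, which is optimal when the first term dominates.

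## 1 Introduction

Bayesian computation requires samples from densities $p_*\propto e^{-f}$ on $\mathbb R^d$, where $f=\frac1n\sum_{i=1}^nf_i$ has one term for each observation. When $n$ is large, the data are read sequentially and only a minibatch is held at any time. Stochastic gradient Langevin dynamics (Welling and Teh, 2011) was designed for this setting.

The stochastic proximal sampler (SPS) of Huang et al. (2024) makes fuller use of a minibatch. After loading one, it runs a whole inner sampler on it. Suppose that each $f_i$ is $L$-smooth, the gradient variance is at most $\sigma^2$, and $p_*$ satisfies a log-Sobolev inequality (LSI) with constant $\alpha_*$. Write
$$\kappa=L/\alpha_*,\qquad S=\sigma^2/\alpha_*.$$
Then SPS reaches total variation (TV) error $\epsilon$ with $\tilde O(\kappa)$ minibatches of size $\min\{n,\tilde O(S\epsilon^{-2})\}$.

However, $S$ is large in the main application. For a regular posterior, $f_i$ is $n$ times a single loss, so $\alpha_*\asymp n$ and $\sigma^2\asymp n^2d$. Hence $S\asymp nd$, and the minibatch contains every observation. Subsampling alone cannot repair this, because even a Gaussian posterior requires reading $\Omega(n)$ observations (Lee et al., 2019). But reading an observation does not require keeping it. This leaves a basic question: given $P$ passes over the data, how many components must a sampler hold at once?

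In this paper, we answer this question. Define
$$\rho=\max\{1,(S/\kappa^2)^{1/P}\},\qquad b_*(P)=\min\{n,\ 1+\kappa^2\rho/P^4\}.$$
Our contributions are as follows.

- **An upper bound with only logarithmic dependence on dimension and accuracy.** For strongly log-concave targets and every $P\ge2$, a minibatch of size $\tilde O(b_*(P))$ suffices. The components may be nonconvex. When $S\ge\kappa^2$, two passes need $\tilde O(\kappa\sqrt S)$ components, logarithmically many passes need $\tilde O(\kappa^2)$, and $\sqrt\kappa$ passes need $\tilde O(1)$.
- **A matching lower bound.** When $d$ and $S/\kappa^2$ exceed a fixed polynomial in $P$ and logarithmic factors, every sampler with polynomially many queries must hold $\tilde\Omega(b_*(P))$ components. This holds at TV error $1/2$, with adaptive minibatch selection and unlimited computation.
- **A non-log-concave sampler.** Under the assumptions of Huang et al., a stochastic proximal sampler needs only $\tilde O(\kappa^2(\rho+d))$ components. For $S\asymp nd$, two passes reduce the minibatch from $n$ to $\tilde O(\min\{n,\kappa\sqrt{nd}\})$.

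## 2 Related Work

This section reviews work on sampling, and then the optimization and streaming ideas used in our proofs.

**Stochastic gradient and proximal samplers.** The proximal sampler is due to Lee et al. (2021), and Chen et al. (2022) proved its convergence under LSI. Chen et al. (2026a,b) introduced first-order rejection sampling and obtained high-accuracy guarantees from stochastic gradients, including $\tilde O(n+\kappa\sqrt{nd})$ queries for finite sums. We use their acceptance rule and their estimator for the restricted Gaussian oracle. These works count queries and do not limit access to past data, nor does the online sampler of Lee et al. (2019). Gaussian and subsampling approximations (Lee et al., 2025; Zhao and Tang, 2026) have errors that decay polynomially in the sample or minibatch size. We are not aware of an earlier tight tradeoff between passes and minibatch size for this problem.

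**Full-gradient and parallel samplers.** With exact gradients, subpolynomially many queries in $d$ suffice at fixed conditioning and accuracy (OpenAI, 2026; Guo et al., 2026). Shen and Lee (2019) and Anari et al. (2024) compute Langevin paths by Picard iteration, and Dogariu (2026) proves lower bounds on parallel rounds. One round can be carried out in one pass. We share the idea of iterating on a whole path. Rejection sampling of diffusion paths goes back to Beskos and Roberts (2005).

**Optimization with limited data access.** The two regimes of $b_*(P)$ have counterparts in distributed variance reduction (Johnson and Zhang, 2013; Lee et al., 2017) and statistical preconditioning (Hendrikx et al., 2020). We also adapt proximal acceleration (Lin et al., 2015), acceleration in the presence of a monotone term (Chen et al., 2017), and recursive regularization (Allen-Zhu, 2018). Arjevani and Shamir (2015) prove related communication lower bounds for a restricted class of algorithms with a fixed division of the data.

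**Streaming lower bounds.** Measuring memory by the number of stored items is standard in selection (Munro and Paterson, 1980) and in bandits (Agarwal et al., 2022). Our hard instances combine pointer chasing (Nisan and Wigderson, 1993), a path planted in a noisy tree (Arias-Castro et al., 2008), and Nesterov's chain function with flat regions (Woodworth and Srebro, 2016).

## 3 Proposed Framework

This section states the assumptions and the access model, and then describes the framework shared by our two algorithms. Table 1 compares the results.

| Result | Target | Passes | Minibatch size |
|---|---|---|---|
| Huang et al. (2024) | LSI | $\tilde O(\kappa)$ | $\tilde O(S\epsilon^{-2})$ |
| Chen et al. (2026b), bounded variance | LSI | $1$ | $\tilde O(\kappa\sqrt d\,(1+S/\epsilon))$ |
| Anari et al. (2024) | LSI | $\tilde O(\kappa)$ | $1$ |
| Theorem 4.1 | LSI | any $P\ge2$ | $\tilde O(\kappa^2(\rho+d))$ |
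| Theorem 4.2 | strongly log-concave | any $P\ge2$ | $\tilde O(1+\kappa^2\rho/P^4)$ |
| Theorem 5.1 | strongly log-concave | any $P\ge2$ | $\tilde\Omega(1+\kappa^2\rho/P^4)$ |

*Table 1. All sizes are capped at $n$. The first three rows are direct implementations of the cited algorithms in the model of Definition 1.*

### 3.1 Notations and Assumptions

We write $|\cdot|$ for the Euclidean norm. A random minibatch $\mathbf b$ is a list of independent uniform indices, and $f_{\mathbf b}$ is the average of the corresponding components. We use the following assumptions, with $L\ge\alpha_*$.

- **[A1]** (Component smoothness) Each $\nabla f_i$ is $L$-Lipschitz.
- **[A2]** (LSI) $\mathrm{KL}(\mu\|p_*)\le\frac1{2\alpha_*}\mathrm{FI}(\mu\|p_*)$ for all $\mu$, where $\mathrm{FI}(\mu\|p_*)=\mathbb E_\mu|\nabla\log(\mu/p_*)|^2$.
- **[A2+]** (Strong log-concavity) The average $f$ is $\alpha_*$-strongly convex. This implies [A2].
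- **[A3]** (Bounded variance) $\frac1n\sum_i|\nabla f_i(x)-\nabla f(x)|^2\le\sigma^2$ for all $x$.

Algorithms know $n,L,\alpha_*,\sigma$ and a bound $D\ge|\nabla f(0)|/\sqrt{\alpha_*}$. They need no stationary point or warm start. Tildes hide powers of $\log\Upsilon$, where
$$\Upsilon=2nd\kappa(1+S)(1+D)/\epsilon,\qquad 0<\epsilon\le1/2.$$
These powers do not depend on $P$.

**Definition 1.** A *$(P,b,Q)$-sampler* is a randomized algorithm that receives $f_1,\dots,f_n$ in this order $P$ times. It holds at most $b\ge1$ components at any time, and it can pick up a component only when that component arrives. A query returns $f_i(x)$ and $\nabla f_i(x)$ for a held component $i$ and any point $x$. The algorithm makes at most $Q$ queries and outputs a point. Its other memory and its computation are unrestricted.

Unrestricted working memory strengthens the lower bound. Our algorithms use a number of working vectors that depends on $n$ only logarithmically.

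### 3.2 Multi-Pass Minibatch Sampler

One pass can compute $\nabla f$ exactly at points chosen beforehand, which we call *anchors*. The same pass can collect random minibatches whose indices were drawn beforehand.

**Algorithm 1** (Multi-pass minibatch sampler)

1. In the first pass, collect minibatches and use them to compute initial anchors.
2. In each intermediate pass, compute $\nabla f$ at the anchors and collect fresh minibatches. Improve the anchors, then discard the minibatches.
3. In the last pass, compute $\nabla f$ at the anchors and collect fresh minibatches. Generate proposals, and accept or reject them by Lemma 3.1.

At distance $R$ from an anchor $a$, the estimator $\nabla f(a)+\nabla f_i(x)-\nabla f_i(a)$ has noise $O(LR)$. When $b\gg\kappa^2$, each pass therefore divides $R^2$ by about $b/\kappa^2$. The first pass gives $\alpha_*R^2\approx S/b$, and Step 3 needs about $\kappa^2\alpha_*R^2$ components. Balancing these gives $b\approx\kappa^2\rho$. The anchors need not reach precision $\epsilon$, because the following rule removes their error.

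**Lemma 3.1** (after Chen et al., 2026a). *Let $\omega\sim q$, and suppose that given $\omega$ we can draw independent copies $W_j$ of a real random variable $W$. Let $[W]$ denote $W$ clipped to $[-1,1]$, and set $\bar w(\omega)=\mathbb E\big[[W]\mid\omega\big]$. Draw $J\sim\mathrm{Poisson}(2)$ and accept $\omega$ with probability $\prod_{j\le J}(1+[W_j])/2$. The overall acceptance probability is at least $e^{-2}$. For any $w$ with $e^w\in L^1(q)$, the accepted law is within TV distance $e\int|e^w-e^{\bar w}|\,dq$ of the law proportional to $e^wq$.*

## 4 Implementations of the Framework

We give two implementations. The first uses one anchor and requires only LSI. The second uses a path of anchors and attains the optimal tradeoff. The proofs are in Appendices B and C.

### 4.1 Proximal Sampler with a Single Anchor

We improve the anchor by running Langevin steps on the held minibatch. After the last pass, we run the proximal sampler and implement each restricted Gaussian oracle by Lemma 3.1.

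**Theorem 4.1.** *Suppose [A1], [A2] and [A3] hold. For every $P\ge2$, there is a $(P,b,Q)$-sampler with TV error at most $\epsilon$, where*
$$b\le\min\{n,\tilde O(\kappa^2(\rho+d))\},\qquad Q\le(P-1)n+\tilde O(\kappa^4(\rho+d)).$$
*Besides the minibatch and its indices, it stores $\tilde O(1)$ vectors in $\mathbb R^d$.*

The term $\kappa^2d$ arises because a typical sample can lie at distance $\sqrt{d/\alpha_*}$ from every fixed anchor.

### 4.2 Path Sampler with Moving Anchors

To remove this term, we draw a Brownian motion first and let the anchors follow the Langevin path that it drives. The discretized path solves an equation whose operator is a known monotone map plus the gradient of a convex finite sum. We solve this equation by variance reduction, with acceleration when $P$ is large.

Every operation is *causal*: its value at a given time depends only on the earlier noise. The approximate path therefore has an explicit likelihood ratio with respect to a Langevin chain. Minibatches give unbiased estimates of the logarithm of this ratio, so Lemma 3.1 applies to the whole path.

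**Theorem 4.2.** *Suppose [A1], [A2+] and [A3] hold. For every $P\ge2$, there is a $(P,b,Q)$-sampler with TV error at most $\epsilon$, where*
$$b=\tilde O(b_*(P)),\qquad Q\le\Upsilon^{O(1)}.$$
*Besides the minibatch and its indices, it stores $\tilde O(\kappa^3d)$ vectors in $\mathbb R^d$.*

## 5 Lower Bounds

This section shows that no other choice of minibatches or inner sampler improves the tradeoff.

**Theorem 5.1.** *There are universal constants $c,C>0$ with the following property. Let $P,Q\ge2$, $\kappa\ge4$ and $k=\lceil C\log(PQ)\rceil$, and suppose*
$$\min\{d,\ S/\kappa^2\}\ge C(Pk)^{12}.$$
*If a $(P,b,Q)$-sampler has TV error at most $1/2$ on every instance satisfying [A1], [A2+], [A3] and $|\nabla f(0)|\le\sigma$, then*
$$b\ge\frac{c\,b_*(P)}{k^{10}\log^4S}.$$

The proof, in Appendix D, uses two constructions. For few passes, the minimizer encodes a sequence of pointers, and each pass reveals only one. For many passes, $f$ is a convex chain along a hidden path of a binary tree, while the components contain decoy terms on the other edges. The decoys cancel in the full sum but mask the path in every small minibatch.

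**Corollary 5.2.** *In the range of Theorem 5.1, with $D\ge\sqrt S$ and a sufficiently large polynomial query budget, the optimal minibatch size under [A1], [A2+] and [A3] is $\tilde\Theta(b_*(P))$. The same holds with [A2] in place of [A2+] whenever $\rho\ge d$.*

For the second claim, note that $\rho\ge d$ forces $P\le\log S$.

**Remark 5.3.** Our lower bounds use only that a sample approximately locates the minimizer. Our path sampler also finds a point with $|\nabla f|^2\le\alpha_*$. Thus finding such a point and drawing a high-accuracy sample have the same tradeoff, up to logarithms.

## 6 Conclusion

We determined, up to logarithms, how the minibatch size for strongly log-concave sampling depends on the number of passes, the conditioning and the noise. Under LSI, the same answer holds when $\rho\ge d$, and the case $\rho<d$ remains open.

The lower bound counts black-box components rather than bits. It uses nonconvex components in an adversarial order, so convex components or shuffled data may allow smaller minibatches. We have not optimized the logarithmic factors, or the query count and working memory of Theorem 4.2.

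## Appendix A. Additional Notations and Auxiliary Lemmas

After rescaling $x$, we assume $\alpha_*=1$, $L=\kappa$ and $\sigma^2=S$. The letters $c,C$ denote universal constants that may change from line to line.

Set $\Lambda=\lceil C_*\log\Upsilon\rceil$. A quantity is *moderate* if it is at most $(\Lambda\Upsilon)^C$, and *negligible* if it is at most $(\Lambda\Upsilon)^Ce^{-c\Lambda}$. Here $c,C$ do not depend on $C_*$. We choose the universal constant $C_*$ last, so each negligible quantity is smaller than the reciprocal of any specified moderate one. "W.h.p." means except with negligible probability.

We use the following consequence of the bounded differences inequality. Let $\bar\xi$ be the average of $m$ independent centered vectors of norm at most $a$ in a Hilbert space. For $t\ge1$,
$$\Pr\big(\|\bar\xi\|>Ca\sqrt{t/m}\big)\le e^{-t}.\tag{1}$$

**Proof of Lemma 3.1.** Since $\mathbb Ez^J=e^{2(z-1)}$, the acceptance probability given $\omega$ is $e^{\bar w(\omega)-1}\ge e^{-2}$. For nonnegative integrable functions $a$ and $a'$, the TV distance between their normalizations is at most $\|a-a'\|_1/\|a\|_1$. Apply this with $a=e^{\bar w}\ge e^{-1}$. ∎

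**Lemma A.1.** *Let $\|\cdot\|$ be a coordinatewise weighted Euclidean norm. Suppose $\Lambda$ independent vectors each lie within $r$ of $Y^*$ with probability at least $0.8$. Then w.h.p. their coordinatewise median lies within $4r$ of $Y^*$.*

*Proof.* W.h.p., the set $I$ of vectors within distance $r$ has $|I|\ge2\Lambda/3$. In each coordinate, the median $z$ minimizes $\sum_l|z-y_l|$. Comparing $z$ with $y^*$ and using the triangle inequality gives
$$(2|I|-\Lambda)|z-y^*|\le2\sum_{l\in I}|y_l-y^*|.$$
Take norms and use $2|I|-\Lambda\ge|I|/2$. ∎

## Appendix B. Proof of Theorem 4.1

Let $\bar x$ be the mean of $p_*$. LSI implies the Poincaré inequality, Gaussian concentration and Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ (Otto and Villani, 2000). Hence
$$\mathbb E_\mu|x-\bar x|^2\le2d+4\,\mathrm{KL}(\mu\|p_*),\qquad p_*(|x-\bar x|>\sqrt d+t)\le e^{-t^2/2}.\tag{2}$$
Since $\mathbb E_{p_*}\nabla f=0$, we also have $|\nabla f(\bar x)|\le\kappa\sqrt d$.

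**Lemma B.1.** *There is a universal $c_0\in(0,1)$ with the following property. Suppose $|G(x)-\nabla f(x)|\le\beta+c_0|x-\bar x|$ for all $x$. Then $O(\kappa^2\Lambda)$ evaluations of $G$ produce a sample whose law $\mu$ satisfies $\mathrm{KL}(\mu\|p_*)\le C(\beta^2+d)$.*

*Proof.* Start from $\mathcal N(0,I)$, whose KL divergence is moderate by [A2]. Take Langevin steps with drift $-G$ and step size $h=c_0^2/\kappa^2$. Interpolate one step by $x_s=x_0-sG(x_0)+\sqrt2B_s$, with law $\mu_s$ and divergence $H_s=\mathrm{KL}(\mu_s\|p_*)$. As in Vempala and Wibisono (2019), the Fokker–Planck equation gives
$$H_s'=-\mathrm{FI}(\mu_s\|p_*)+\mathbb E\big\langle\nabla f(x_s)-G(x_0),\nabla\log\tfrac{\mu_s}{p_*}(x_s)\big\rangle\le-\tfrac32H_s+\mathbb E|\nabla f(x_s)-G(x_0)|^2.$$
The last expectation is at most
$$2\mathbb E|G(x_0)-\nabla f(x_0)|^2+2\kappa^2\big(h^2\mathbb E|G(x_0)|^2+2hd\big).$$
Using $|G(x)|\le\beta+2\kappa|x-\bar x|+\kappa\sqrt d$ and (2), this is at most $C(\beta^2+d)+Cc_0^2H_0$. For small $c_0$, it follows that
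$$H_h\le(1-h/2)H_0+Ch(\beta^2+d).$$
Iterate $\lceil2\Lambda/h\rceil$ times. ∎

**Lemma B.2.** *Let $\mathbf b$ have size $m\ge C\kappa^2d\Lambda$, and set $E=\nabla f_{\mathbf b}-\nabla f$. W.h.p., $|E(x)-E(\bar x)|\le1+c_0|x-\bar x|$ for all $x$.*

*Proof.* By [A3], $|E|\le\sigma\sqrt n$ everywhere. This proves the claim outside the ball of radius $2\sigma\sqrt n/c_0$ around $\bar x$. That ball has a $1/(3\kappa)$-net of size at most $e^{d\Lambda}$. By (1) with $t=2d\Lambda$, w.h.p. $|E(x)-E(\bar x)|\le c_0|x-\bar x|$ at every net point. The claim follows because $E$ is $2\kappa$-Lipschitz. ∎

**Lemma B.3.** *Suppose $\nabla f(a)$ is known, $|\nabla f(a)|\le\kappa R$, $|y-a|\le R$ and $R^2\ge d$. Let $\eta=c/(\kappa R\Lambda)^2$. Then $O(\Lambda^2)$ fresh random components suffice to sample from the density proportional to $\exp(-f(x)-|x-y|^2/(2\eta))$ with negligible TV error.*

*Proof.* Propose $x\sim q=\mathcal N(y,\eta I)$. Following Chen et al. (2026b), draw $z\sim\mathcal N(0,\eta I)$, a uniform $t\in[0,\pi/2]$ and a uniform index $i$. Set
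$$\gamma_t=y+(x-y)\sin t+z\cos t,\qquad g_i=\nabla f(a)+\nabla f_i-\nabla f_i(a),\qquad W=-\tfrac\pi2\langle g_i(\gamma_t),\dot\gamma_t\rangle.$$
Then $w(x):=\mathbb E[W\mid x]=-f(x)+\text{const}$.

Given $t$ and $i$, the vectors $\gamma_t-y$ and $\dot\gamma_t$ are independent with law $\mathcal N(0,\eta I)$. Also $|g_i(\gamma_t)|\le\kappa(2R+|\gamma_t-y|)$. Thus
$$\mathbb Ee^{\Lambda|W|}\le2\,\mathbb E\exp\big(\tfrac{\pi^2}8\Lambda^2\eta|g_i(\gamma_t)|^2\big)\le C.$$
Since $|w-\bar w|\le\mathbb E[(|W|-1)_+\mid x]$ and $\bar w\le1$, Jensen's inequality gives
$$\int|e^w-e^{\bar w}|\,dq\le\mathbb E\big[e^{|W|};|W|>1\big]\le Ce^{-\Lambda}.$$
Apply Lemma 3.1. Allowing at most $\Lambda$ proposals, each with $J\le\Lambda$, adds negligible error. ∎

**Proof of Theorem 4.1.** We may assume $P\le\Lambda$, since $P=\Lambda$ already gives $\rho\le e$. Let $m=\lceil C\kappa^2(\rho+d\Lambda)\rceil$.

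*Anchors.* In each pass $j\le P-1$, collect $\Lambda$ minibatches of size $m$. Run Lemma B.1 once for each, and let $a_j$ be the coordinatewise median of the results. The drift is $G=\nabla f_{\mathbf b}$ for $j=1$, and
$$G=\nabla f(a_{j-1})+\nabla f_{\mathbf b}-\nabla f_{\mathbf b}(a_{j-1})\quad\text{for }j\ge2.$$
By Lemma B.2, we may take $\beta=1+|E(\bar x)|$ and $\beta=1+|E(a_{j-1})-E(\bar x)|$, respectively. The random terms have second moments at most $S/m$ and $\kappa^2|a_{j-1}-\bar x|^2/m$.

Markov's inequality, (2) and Lemma A.1 show that w.h.p. $|a_j-\bar x|\le R_j$, where
$$R_0^2=S/\kappa^2,\qquad R_j^2=R_{j-1}^2/(2\rho)+Cd.$$
Put $r^2=\rho+d$ and $a=a_{P-1}$. Since $R_0^2\le\rho^P$, we get $|a-\bar x|\le Cr$.

The last pass computes $\nabla f(a)$ and collects all further components. One more minibatch gives, by Lemma B.2, a drift with $\beta\le Cr$ w.h.p. Condition on $a$ and this minibatch. Lemma B.1 then lets us draw repeatedly from a law $\mu_0$ with $\mathrm{KL}(\mu_0\|p_*)\le Cr^2$.

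*Proximal steps.* Set $R=\Lambda r$, take $\eta$ from Lemma B.3, and let $K=\lceil\Lambda/\eta\rceil$. Note that $|\nabla f(a)|\le\kappa R$. A trial starts at $x_0\sim\mu_0$ and makes $2K$ steps
$$y_k\sim\mathcal N(x_k,\eta I),\qquad x_{k+1}\ \text{with density}\ \propto e^{-f(x)-|x-y_k|^2/(2\eta)}.$$
It aborts if some $|y_k-a|>R$. By Lemma B.3, up to negligible error we may analyze exact steps. Each exact step preserves $p_*$ and multiplies the KL divergence by at most $(1+\eta)^{-2}$ (Chen et al., 2022, Theorem 3).

Continue the exact chain even after an abort, and let $\mu_k$ be the law of $x_k$. Let $\mathcal E_1$ and $\mathcal E_2$ be the events that the abort condition is not met in the first and the second half, respectively. From a stationary start, each event fails with probability at most $e^{-cR^2}$, by (2) and a union bound. Data processing for KL therefore gives
$$\Pr(\mathcal E_1^c)\le\frac{Cr^2+\log2}{cR^2}\le\frac14.$$
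Since $\mathrm{KL}(\mu_K\|p_*)$ is negligible, so is $\Pr(\mathcal E_2^c)$.

The law $\nu$ of $x_K$ given $\mathcal E_1$ satisfies $\nu\le\frac43\mu_K$. Hence
$$\mathrm{KL}(\nu\|p_*)\le\log\tfrac43+\tfrac43\big(\mathrm{KL}(\mu_K\|p_*)+1\big)\le C.$$
By the Markov property, the law of $x_{2K}$ given $\mathcal E_1$ is negligibly far from $p_*$. A trial thus survives with probability at least $1/2$, and its output given survival has negligible TV error.

Return the first survivor among $\Lambda$ trials. The trials use $O(K\Lambda^3)=\tilde O(\kappa^2r^2)$ components in total. The calls to Lemma B.1 use $\tilde O(\kappa^2m)$ queries, and each pass after the first uses $n$ more. ∎

## Appendix C. Proof of Theorem 4.2

We describe one trial. The algorithm runs $\Lambda$ independent trials in the same passes and returns the first accepted output.

### C.1 The Path Equation

Let $K=\lceil\kappa^3d\Lambda^9\rceil$ and $h=\Lambda/K$. Let $B$ be a standard Brownian motion on $[0,\Lambda]$. On paths $Y=(Y_0,\dots,Y_K)$, use the norm
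$$\|Y\|^2=|Y_0|^2+h\sum_{k=1}^K|Y_k|^2.$$
Define $F_i(Y)=f_i(Y_0)+h\sum_{k\ge1}f_i(Y_k)$ and $\Phi_i=F_i-\frac12\|\cdot\|^2$, with averages $F$ and $\Phi$. In this inner product, $\nabla F_i(Y)=(\nabla f_i(Y_k))_k$. Each $\Phi_i$ is $2\kappa$-smooth, $\Phi$ is convex, and the gradient variance is at most $(1+\Lambda)S$.

Define an affine map $\mathcal M$ by
$$\mathcal M(Y)_0=Y_0,\qquad \mathcal M(Y)_k=Y_k+\frac{Y_k-Y_{k-1}-\sqrt2(B_{kh}-B_{(k-1)h})}h,$$
and let $\mathcal R=\mathcal M+\nabla\Phi$. Since $\sum_{k\ge1}\langle V_k-V_{k-1},V_k\rangle\ge-\frac12|V_0|^2$, the map $\mathcal M$ is $\frac12$-strongly monotone. Hence $\mathcal R$ has a unique zero $Y^*$, and
$$\|Y-Y^*\|\le2\|\mathcal R(Y)\|.\tag{3}$$
The path $Y^*$ is the implicit Euler discretization of Langevin dynamics started at the minimizer $x^*$ of $f$. The map $\mathcal R$ is Lipschitz with the moderate constant $1+2/h+2\kappa$.

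We also write $x^*$ for the constant path. Let $O$ solve $\mathcal M(O)=0$. Each $O_k$ is a centered Gaussian with covariance at most $I$, so w.h.p. $\|O\|\le C\Lambda\sqrt d$. Since $\mathcal R(x^*+O)=\nabla F(x^*+O)-O$, inequality (3) gives, w.h.p.,
$$\|Y^*-x^*\|\le C\kappa\Lambda\sqrt d.\tag{4}$$
In particular $\|Y^*\|$ is moderate, because $|x^*|\le D$.

A random path is *causal* if its $k$-th entry depends only on the sampled indices and on $(B_s)_{s\le kh}$. Causality is preserved by gradient evaluations, linear combinations with deterministic coefficients, and coordinatewise medians. It is also preserved by resolvents of $\mathcal M$, which are computed by forward substitution. All paths in Section C.2 are built from these operations.

### C.2 Solving the Path Equation

Consider the more general equation
$$\mathcal N(Z)+\nabla\Phi(V'+\theta Z)=0,\qquad \mathcal N(Z)=\mathcal M(Z)+\lambda Z-V,\tag{5}$$
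where $V,V'$ are causal, $\lambda\ge0$ and $0<\theta\le1$. Let $Z^*$ be its solution, and put $\mu=\lambda+\frac12$ and $\ell=2\kappa\theta$. Let $g_i(Z)=\nabla\Phi_i(V'+\theta Z)+c_i$, where the $c_i$ are causal and sum to zero. Let $v^2$ be the variance of $g_i(Z^*)$ over a uniform index. The next lemma is applied conditionally on $B$ and all earlier indices.

**Lemma C.1.** *Let $m\ge4\Lambda(1+\ell^2/\mu^2)$. From a causal path $Z^0$ and $\Lambda m$ fresh random components, we can compute a causal path $Z$ such that, w.h.p.,*
$$\|Z-Z^*\|^2\le Ce^{-\Lambda}\|Z^0-Z^*\|^2+\frac{C\Lambda v^2}{\mu^2m}.$$

*Proof.* Set $\eta=2\Lambda/(\mu m)$ and iterate
$$Z^{t+1}=(I+\eta\mathcal N)^{-1}\big(Z^t-\eta g_{i_t}(Z^t)\big).$$
The resolvent is $(1+\eta\mu)^{-1}$-Lipschitz, and the average of the $g_i$ is monotone. Thus $e_t=\mathbb E\|Z^t-Z^*\|^2$ satisfies
$$(1+\eta\mu)^2e_{t+1}\le(1+2\eta^2\ell^2)e_t+2\eta^2v^2.$$
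Since $2\eta^2\ell^2\le\eta\mu\le\frac12$, we obtain $e_m\le e^{-\Lambda}e_0+2\eta v^2/\mu$. Apply Markov's inequality and Lemma A.1 to $\Lambda$ independent runs. ∎

A *refinement pass* computes $\nabla\Phi(V'+\theta Z^0)$, collects the components, and applies Lemma C.1 with $c_i=(\nabla\Phi-\nabla\Phi_i)(V'+\theta Z^0)$. Then $v\le\ell\|Z^0-Z^*\|$. So, w.h.p., the squared distance to $Z^*$ is multiplied by at most
$$Ce^{-\Lambda}+\frac{C\Lambda\ell^2}{\mu^2m}.\tag{6}$$

**Lemma C.2.** *With $P$ passes and $\tilde O(1+\kappa^2\rho/P^4)$ held components, we can compute causal paths $A$ and $Z$, together with the exact gradient $\nabla F(A)$, such that w.h.p.*
$$\|\mathcal R(Z)\|\le\Lambda^{-2},\qquad\kappa^2\|Z-A\|^2\le\beta.\tag{7}$$
*Here $\beta=4\Lambda\kappa^2\rho$ if $P<6\Lambda^2$, and $\beta=0$ otherwise.*

*Proof.* **Case 1: $P<6\Lambda^2$.** Here factors of $P$ are logarithmic. Apply Lemma C.1 to the equation $\mathcal R=0$, with $m=\lceil C\Lambda\kappa^2\rho\rceil$. The first pass uses $Z^0=0$ and $c_i=0$. Since $S/\kappa^2\le\rho^P$, it gives squared error at most $\Lambda\rho^{P-1}$. By (6), each of the next $P-2$ refinement passes divides the squared error by $\rho$. We obtain $A$ with
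$$\|A-Y^*\|^2\le\Lambda\rho.$$

The last pass computes $\nabla F(A)$ and collects components for recursive regularization. Put $\varepsilon_0=\Lambda^{-3}/3$, $\mu_j=2^{j-1}$ and $\mathcal R_0=\mathcal R$. At stage $j$, the operator $\mathcal R_j$ has the form (5) with $\theta=1$, $V'=0$ and $\mu=\mu_j$. Call its zero $U_j^*$. We compute $U_j$ with $\|U_j-U_j^*\|\le\varepsilon_0/\mu_j$, and set
$$\mathcal R_{j+1}(Y)=\mathcal R_j(Y)+\mu_j(Y-U_j).$$
Since $\|\mathcal R_{j+1}(U_j^*)\|\le\varepsilon_0$, strong monotonicity gives
$$\|U_{j+1}^*-U_j^*\|\le\varepsilon_0/\mu_{j+1}.\tag{8}$$

If the earlier stages succeeded, then (8) gives $\|A-U_j^*\|\le2\sqrt{\Lambda\rho}$. Apply Lemma C.1 with $Z^0=A$, $c_i=\nabla\Phi(A)-\nabla\Phi_i(A)$ and $m=\lceil C\Lambda^8\kappa^2\rho\rceil$. Here $v\le4\kappa\sqrt{\Lambda\rho}$, so w.h.p. the lemma supplies the required $U_j$, as long as $\mu_j$ is moderate.

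Stop at the first $J$ with $\mu_J\ge1+2/h+2\kappa$. Then $J\le\Lambda$. By (8), $\|U_J^*-U_j\|\le2\varepsilon_0/\mu_j$ for $j<J$, so
$$\|\mathcal R(U_J^*)\|=\Big\|\sum_{j<J}\mu_j(U_J^*-U_j)\Big\|\le2J\varepsilon_0.$$
Set $Z=U_J$. The Lipschitz bound on $\mathcal R$ gives $\|\mathcal R(Z)\|\le(2J+1)\varepsilon_0\le\Lambda^{-2}$. Then (3) gives $\|Z-A\|\le2\sqrt{\Lambda\rho}$.

**Case 2: $P\ge6\Lambda^2$.** Let $\theta=\max\{6\Lambda^2/P,\kappa^{-1/2}\}\le1$. We update a pair $(U,Z)$, starting from $(0,0)$. The ideal update is
$$\frac{\hat Z-Z}\theta+\mathcal M(\hat Z)+\nabla\Phi(\hat U)=0,\qquad\hat U=(1-\theta)U+\theta\hat Z.\tag{9}$$
Define
$$H(Y)=\Phi(Y)-\Phi(Y^*)-\langle\nabla\Phi(Y^*),Y-Y^*\rangle,\qquad\mathcal E(U,Z)=H(U)+\tfrac{1+\theta}2\|Z-Y^*\|^2.$$
Convexity of $H$, applied at $\hat U$ toward $U$ and toward $Y^*$, gives
$$H(\hat U)\le(1-\theta)H(U)+\theta\langle\nabla H(\hat U),\hat Z-Y^*\rangle.$$
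By (9), $\nabla H(\hat U)=-(\hat Z-Z)/\theta-\big(\mathcal M(\hat Z)-\mathcal M(Y^*)\big)$. The last term above is therefore at most $\frac12\|Z-Y^*\|^2-\frac{1+\theta}2\|\hat Z-Y^*\|^2$. Hence
$$\mathcal E(\hat U,\hat Z)\le\mathcal E(U,Z)/(1+\theta).$$

Equation (9) has the form (5), with $\ell/\mu\le2\kappa\theta^2$. Take $m=\lceil C\Lambda(1+\kappa^2\theta^4)\rceil$, which is $\tilde O(1+\kappa^2/P^4)$. By (6), $\Lambda$ refinement passes started at $Z$ give $Z_+$ with
$$\|Z_+-\hat Z\|\le2^{-\Lambda}\|Z-\hat Z\|\le3\cdot2^{-\Lambda}\sqrt{\mathcal E(U,Z)}.$$
Set $U_+=(1-\theta)U+\theta Z_+$. Since $H$ is nonnegative and $2\kappa$-smooth, $\sqrt H$ is $\sqrt\kappa$-Lipschitz. Thus
$$\sqrt{\mathcal E(U_+,Z_+)}\le\big((1+\theta)^{-1/2}+6\sqrt\kappa\,2^{-\Lambda}\big)\sqrt{\mathcal E(U,Z)}\le(1-\theta/8)\sqrt{\mathcal E(U,Z)}.$$

The initial value of $\mathcal E$ is moderate. After $\lceil4\Lambda/\theta\rceil$ updates, $\|Z-Y^*\|$ is therefore negligible, and so is $\|\mathcal R(Z)\|$. This takes at most $5\Lambda^2/\theta\le P-1$ passes. Set $A=Z$ and compute $\nabla F(A)$ in one more pass. ∎

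### C.3 Correcting the Path

**The proposal.** Let $\tau=h/\lceil\epsilon^{-2}\rceil$ and $N=\Lambda/\tau$. For $0\le t<N$, put $k(t)=\lfloor t\tau/h\rfloor$ and $\xi_t=B_{(t+1)\tau}-B_{t\tau}$. On sequences indexed by $t$, use the norm $\|u\|_\tau^2=\tau\sum_{t<N}|u_t|^2$. We identify a coarse path $V$ with $(V_{k(t)})_t$, so that $\|V\|_\tau\le\|V\|$.

The path $G=\nabla F(Z)-\mathcal R(Z)=Z-\mathcal M(Z)$ is causal and can be computed without queries. Define
$$X_0=Z_0,\qquad X_{t+1}=X_t-\tau G_{k(t)}+\sqrt2\,\xi_t.$$
We have $G_0=0$ and $Z_k=Z_0-h\sum_{j=1}^kG_j+\sqrt2B_{kh}$. Therefore, with $k=k(t)$,
$$X_t-Z_k=\big((k+1)h-t\tau\big)G_k+\sqrt2(B_{t\tau}-B_{kh}).$$
By (3), (4) and (7), w.h.p. $\|G\|\le C\kappa^2\Lambda\sqrt d$. Gaussian tail bounds then give, w.h.p.,
$$\kappa\|X-Z\|_\tau\le C\kappa^3h\Lambda\sqrt d+C\kappa\Lambda\sqrt{hd}\le\Lambda^{-2}.$$

Let $u_t=G_{k(t)}-\nabla f(X_t)$. Let $\omega$ consist of $B$ and the indices used in Lemma C.2, and let $\mathbb P$ be its law. We have shown that the following event holds w.h.p.:
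$$\mathcal G=\big\{\|u\|_\tau\le2\Lambda^{-2},\ \ \kappa\|X-A\|_\tau\le1+\sqrt\beta,\ \ \max_t|\xi_t|\le1\big\}.$$

**The likelihood ratio.** Regard all indices as known at time zero. By causality, $u_t$ is determined before $\xi_t$ is drawn. Set
$$w=\frac1{\sqrt2}\sum_t\langle u_t,\xi_t\rangle-\frac14\|u\|_\tau^2.$$
Completing the square at each step shows that $\mathbb P_*=e^w\mathbb P$ is a probability measure. Under it, the variables $\xi_t'=\xi_t-\tau u_t/\sqrt2$ are independent with law $\mathcal N(0,\tau I)$, and they are independent of $Z_0$. Moreover,
$$X_{t+1}=X_t-\tau\nabla f(X_t)+\sqrt2\,\xi_t'.$$
Thus under $\mathbb P_*$, the proposal is the Langevin chain with exact gradients.

The law of $Z_0$ is unchanged, so w.h.p. $|Z_0-x^*|\le1$. Given such a $Z_0$, the Gaussian law of $X_1$ has moderate KL divergence $H_1$ from $p_*$, by [A2]. Theorem 1 of Vempala and Wibisono (2019) applies to $\kappa$-smooth targets with LSI constant $1$ and step size $\tau\le1/(4\kappa^2)$. It bounds the divergence of $X_N$ by
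$$e^{-\tau(N-1)}H_1+8\tau d\kappa^2.$$
By Pinsker's inequality, the law of $X_N$ under $\mathbb P_*$ is within $\epsilon/2$ of $p_*$.

**The test.** For a fresh minibatch $\mathbf b$ of size $\lceil\Lambda^5(1+\beta)\rceil$, define
$$\hat u_t=G_{k(t)}-\nabla f(A_{k(t)})-\nabla f_{\mathbf b}(X_t)+\nabla f_{\mathbf b}(A_{k(t)}).$$
Define $\hat u'$ in the same way from an independent minibatch, and let
$$W=\frac1{\sqrt2}\sum_t\langle\hat u_t,\xi_t\rangle-\frac\tau4\sum_t\langle\hat u_t,\hat u_t'\rangle.$$
Then $\mathbb E[W\mid\omega]=w$. We apply Lemma 3.1 to $\omega$ and output $X_N$ on acceptance. The required $2\Lambda$ minibatches are collected in the last pass, and the event $J>\Lambda$ is negligible.

It remains to show that $\mathbb E|e^w-e^{\bar w}|$ is negligible. Applying (1) conditionally on $\omega\in\mathcal G$ shows that w.h.p. $\|\hat u\|_\tau$ and $\|\hat u'\|_\tau$ are at most $\Lambda^{-1}$. Given all indices, $\hat u_t$ is determined before $\xi_t$. The exponential martingale inequality therefore gives
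$$\Pr\Big(\Big|\sum_t\langle\hat u_t,\xi_t\rangle\Big|>1,\ \|\hat u\|_\tau\le\Lambda^{-1}\Big)\le2e^{-\Lambda^2/2}.$$
So $|W|\le1$ w.h.p.

On $\mathcal G$, the value $|W|$ is moderate for every choice of minibatches. Hence
$$\mathbb E\big[|w-\bar w|;\mathcal G\big]\le\mathbb E\big[|W|;\mathcal G,|W|>1\big]$$
is negligible. By Markov's inequality, there are a negligible $\delta$ and an event $\mathcal G'\subseteq\mathcal G$ with $\mathbb P(\mathcal G')\ge1-\delta$ on which $|w-\bar w|\le\delta$.

We must also check that $\mathcal G'$ is likely under $\mathbb P_*$. Define $w'$ like $w$, but with $u_t$ replaced by $u_t\mathbf 1\{\tau\sum_{s\le t}|u_s|^2\le1\}$. Then $\mathbb Ee^{w'}=1$ and $\mathbb Ee^{2w'}\le e^{1/2}$, and $w'=w$ on $\mathcal G'$. By Cauchy–Schwarz,
$$\mathbb P_*(\mathcal G')=\mathbb E[e^{w'};\mathcal G']\ge1-2\sqrt\delta.$$
Since $|\bar w|\le1$, we conclude that $\mathbb E|e^w-e^{\bar w}|\le C\sqrt\delta$.

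By Lemma 3.1, an accepted trial has a law negligibly far from $\mathbb P_*$, and w.h.p. one of the $\Lambda$ trials is accepted. The total TV error is at most $\epsilon$.

Each pass collects $\tilde O(1+\kappa^2\rho/P^4)$ components, of which at most $n$ are distinct. All loop lengths are moderate, so $Q\le\Upsilon^{O(1)}$. Only $\tilde O(1)$ coarse paths are stored. The fine path is generated from Brownian bridges while the sums defining $W$ are accumulated. ∎

## Appendix D. Proof of Theorem 5.1

We use random instances. We extend the sampler to arbitrary sequences of answers in any way that respects its limits $P$, $b$ and $Q$.

Each instance depends on $d_0\le d$ active coordinates, and all components have the same quadratic potential in the remaining ones. In the active coordinates, integration by parts and strong convexity give
$$\mathbb E_{p_*}|x-x^*|^2\le\mathbb E_{p_*}\langle\nabla f(x),x-x^*\rangle=d_0.\tag{10}$$

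### D.1 Hiding Information from a Minibatch

Let $N\ge16b$ be even. Choose $\gamma\in[\frac1{8\sqrt b},\frac1{4\sqrt b}]$ such that $\gamma N$ is an even integer. A *column of mean $t$* is a uniform element of $\{\pm1\}^N$ whose average is exactly $t$.

**Lemma D.1.** *Let $z$ be uniform on a set of size $2^k$. Given $z$, draw a table of independent columns. Among these, $k$ columns have mean $\pm\gamma$, with positions and signs determined by $z$, and all others have mean $0$. A list of at most $M$ guesses computed from at most $b$ fixed rows contains $z$ with probability at most $\sqrt M\,e^{-k/4}$.*

*Proof.* Reveal the entries of one column in turn. For mean $0$, each conditional probability of $+1$ lies in $[1/3,2/3]$. For mean $\pm\gamma$, it changes by at most $2\gamma/3$. Each conditional $\chi^2$ divergence is therefore at most $2\gamma^2$.

Let $\mathbb P_z$ be the law of the rows given $z$, and let $\mathbb P_0$ be their law when all means are $0$. Then
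$$1+\chi^2(\mathbb P_z\|\mathbb P_0)\le(1+2\gamma^2)^{bk}\le e^{k/8}.$$
Under $\mathbb P_0$, the list contains an independent uniform $z$ with probability at most $M2^{-k}$. Cauchy–Schwarz bounds the true probability by $(e^{k/8}M2^{-k})^{1/2}\le\sqrt M\,e^{-k/4}$. ∎

### D.2 Few Passes

**Lemma D.2.** *Under the hypotheses of Theorem 5.1, if $\rho\ge CP^4k^6$, then $b\ge c\min\{n/P,\ \kappa^2\rho/(P^4k^6)\}$.*

*Proof.* Suppose that $b$ is smaller than this bound.

**A smooth lookup table.** Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1,\infty)$. Fix a smooth, compactly supported $\psi$ with $\psi(t)=t$ on $[-1,1]$. For a table $s:\{\pm1\}^k\to\{\pm1\}^k$ and a width $r>0$, define
$$\Gamma_{s,r}(u,u')=r\sum_{z\in\{\pm1\}^k}\Big(\prod_{l=1}^k\phi(z_lu_l/r)\Big)\sum_{l=1}^ks(z)_l\,\psi(u_l'/r).$$
Only the term $z=\operatorname{sgn}(u)$ can contribute to the value or the gradient. Direct differentiation gives
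$$|\nabla\Gamma_{s,r}|\le Ck^2,\qquad\|\nabla^2\Gamma_{s,r}\|\le Ck^2/r.$$

**The instance.** Let $N=2\lfloor n/(2P+2)\rfloor$, so that $N\ge16b$ and $n/N\le3P$. Form blocks $I_0,\dots,I_P$ of $N$ components each. They arrive in the order $I_P,\dots,I_0$, after any leftover components.

Draw a uniform $z_1\in\{\pm1\}^k$ and independent uniform maps $\pi_1,\dots,\pi_P$ from $\{\pm1\}^k$ to itself. Put $z_{j+1}=\pi_j(z_j)$. Given these, let the columns $(s_i(z)_l)_{i\in I_j}$ be independent over $j,z,l$, with means $\gamma\,\pi_j(z)_l$. For a small universal constant $c_1$, set
$$\lambda=\frac{c_1\min\{1,\kappa/\sqrt b\}}{Pk^2},\qquad r_1=\frac\sigma{16Pk\kappa},\qquad r_{j+1}=\lambda r_j.$$
For $x=(u_1,\dots,u_{P+1})\in(\mathbb R^k)^{P+1}$, define
$$f_i(x)=|x|^2-\begin{cases}\frac{4n}Nr_1\langle z_1,u_1\rangle,&i\in I_0,\\[2pt]\frac{4n}{N\gamma}r_{j+1}\Gamma_{s_i,r_j}(u_j,u_{j+1}),&i\in I_j,\ j\ge1.\end{cases}$$
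Leftover components equal $|x|^2$.

Each subtracted term has Hessian norm at most $CP\sqrt b\,\lambda k^2\le\kappa/2$. Its gradient norm is at most $\max\{12P\sqrt k\,r_1,\kappa r_1\}\le\sigma$. Thus [A1] and [A3] hold, and $|\nabla f(0)|\le\sigma$. The average is
$$f(x)=|x|^2-4r_1\langle z_1,u_1\rangle-4\sum_{j=1}^Pr_{j+1}\Gamma_{\pi_j,r_j}(u_j,u_{j+1}).$$
Each $u_j$ occurs in at most two terms of the sum, so the sum contributes Hessian norm at most $C\lambda k^2\le1$. Hence [A2+] holds.

Near the point $u_j=2r_jz_j$, each lookup term $\Gamma_{\pi_j,r_j}$ equals $\langle z_{j+1},u_{j+1}\rangle$. This point is therefore the minimizer. Our bounds on $\rho$ and $b$ give $\lambda\sqrt\rho\ge8Pk$. Since $P\ge2$,
$$r_{P+1}=\frac{(\lambda\sqrt\rho)^P}{16Pk}\ge4Pk.$$
By (10), a sample from $p_*$ has $\operatorname{sgn}(u_{P+1})=z_{P+1}$ with probability at least $31/32$. The sampler's output must have this property with probability greater than $1/4$.

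**One pointer per pass.** Count the output as a final query. For $j\le P$, let $t_j$ be the moment in pass $j$ just before $I_{j-1}$ starts to arrive. Let $t_{P+1}$ be the end of the run. Let $\mathcal B_j$ be the event that some query before $t_j$ has $\operatorname{sgn}(u_j)=z_j$. No answer before $t_1$ depends on $z_1$, so $\Pr(\mathcal B_1)\le Q2^{-k}$.

Fix $j\le P$ and consider a hybrid run. Before $t_j$, it answers queries with the entries $s_i(z_j)$, $i\in I_j$, set to zero. Afterwards it uses the true instance. Outside $\mathcal B_j$, it coincides with the true run.

Condition on the sampler's randomness and on the whole instance except $\pi_j(z_j)$ and those entries. This fixes the components held by the hybrid run at $t_j$, while $z_{j+1}$ remains uniform. No member of $I_j$ arrives between $t_j$ and $t_{j+1}$. The hybrid queries before $t_{j+1}$ therefore depend on at most $b$ fixed rows of the $k$ hidden columns. Lemma D.1 gives
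$$\Pr(\mathcal B_{j+1}\setminus\mathcal B_j)\le\sqrt{Q+1}\,e^{-k/4}.$$
Summing over $j$ yields $\Pr(\mathcal B_{P+1})\le1/4$, a contradiction. ∎

### D.3 Many Passes

**Lemma D.3.** *Under the hypotheses of Theorem 5.1, $b\ge c\min\{n,\ \kappa^2/(Pk)^4\}$.*

*Proof.* Suppose that $b$ is smaller than this bound.

**Embedding a tree.** Take a complete binary tree of depth $T=(2P+1)k$, and set $\lambda=8T^2$. Assign a unit vector $e_v$ to each node. Different levels use orthogonal subspaces. Within a level, inner products have absolute value at most $1/(432\lambda^2)$. Random sign vectors achieve this in dimension $O(T\lambda^4)$ per level, so $d_0=O(T^{10})\le d$.

By Gershgorin's theorem, every set $V$ of at most $432\lambda^2$ nodes satisfies
$$\sum_{v\in V}\langle e_v,y\rangle^2\le2|y|^2\quad\text{for all }y.\tag{11}$$
Identify a non-root node $v$ with the edge from its parent $\bar v$. Define
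$$a_v=e_{\bar v}-e_v,\qquad\varphi_v(x)=\tfrac12\big(\langle a_v,x\rangle-1/\lambda\big)_+^2.$$

Say that $x$ *touches* $v$ if $|x|\le3$ and $\langle a_v,x\rangle\ge1/\lambda$. A touched edge has an endpoint $v'$ with $|\langle e_{v'},x\rangle|\ge1/(2\lambda)$. By (11), there are at most $72\lambda^2$ such nodes. Since all degrees are at most three, $x$ touches at most $216\lambda^2$ edges. Applying (11) to their endpoints gives
$$\sum_{v\text{ touched by }x}\langle a_v,y\rangle^2\le12|y|^2.$$

So if $|c_v|\le1$ for all $v$, the function $\sum_vc_v\varphi_v$ is $12$-smooth on the ball of radius $3$, and it vanishes near $0$. Fix a smooth radial cutoff $\chi$ that equals $1$ for $|x|\le2$ and $0$ for $|x|\ge3$. Then the gradient of $\chi\sum_vc_v\varphi_v$ is bounded by a universal constant $C_1$ and is $C_1$-Lipschitz.

**The instance.** Let $N=2\lfloor n/4\rfloor\ge16b$. Form two blocks $I_1,I_0$ of $N$ components, arriving in that order and followed by any leftover components. Divide the edges by depth into $2P+1$ stages of $k$ levels each. Block $I_{j\bmod2}$ *owns* stage $j$.

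Plant a uniformly random root-to-leaf path. Give each edge $v$ an independent column $(s_{i,v})_i$, indexed by its owner block. The column has mean $\gamma$ if $v$ is on the path and mean $0$ otherwise. Put $c_{i,v}=\frac n{N\gamma}s_{i,v}$ for $i$ in the owner block, and $c_{i,v}=0$ for other $i$. Then $|c_{i,v}|\le32\sqrt b$, and $\frac1n\sum_ic_{i,v}$ is exactly the indicator of the path. Define
$$g_i(x)=\tfrac12|x|^2-\langle e_{\rm root},x\rangle+C_1\lambda(|x|-1)_+^2+\lambda\,\chi(x)\sum_vc_{i,v}\varphi_v(x),$$
and set $f_i(x)=R^2g_i(x/R)$ with $R=100T\sqrt{d_0}$.

The smoothness constant of $f_i$ is at most $C\lambda\sqrt b\le\kappa$. The only term that depends on $i$ has gradient norm at most $R\kappa$. Since $R^2=O(T^{12})$, the hypothesis on $S$ gives $R\kappa\le\sigma$. Thus [A1] and [A3] hold, and $|\nabla f(0)|=R\le\sigma$.

Let $g$ be the average of the $g_i$. For $|x|\le2$, the function $g-\frac12|x|^2$ is a sum of convex functions. For $|x|\ge2$, the term $C_1\lambda(|x|-1)^2$ has Hessian at least $C_1\lambda I$, which dominates the averaged last term. Hence [A2+] holds.

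**The minimizer reveals the leaf.** Let $y_0,\dots,y_T$ be the coordinates along the orthonormal vectors of the planted path. On the closed unit ball, $g$ has the same value and gradient as
$$\tfrac12|x|^2-y_0+\frac\lambda2\sum_{j=1}^T(y_{j-1}-y_j-1/\lambda)_+^2.$$
The minimizer of this expression lies in the span of the path vectors. Its coordinates are nonnegative, since taking positive parts increases no term. Summing the first-order conditions gives
$$\sum_jy_j=1,\qquad\lambda(y_{j-1}-y_j-1/\lambda)_+=\sum_{l\ge j}y_l\le1.$$
This point lies in the unit ball, so it also minimizes $g$. Moreover $y_{j-1}-y_j\le2/\lambda$, and therefore
$$y_T\ge\frac1{T+1}-\frac{2T}\lambda\ge\frac1{4T}.$$

Decode an output $x$ as the leaf $v$ that maximizes $\langle e_v,x\rangle$. This is the planted leaf whenever $x/R$ is within $1/(16T)$ of the minimizer of $g$. By (10), that event has probability at least $0.97$ under $p_*$. The sampler must therefore find the leaf with probability greater than $1/4$.

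**Two stages per pass.** Divide the run into $2P$ phases, with phase $j$ starting when block $I_{j\bmod2}$ starts to arrive. Let $z_j$ be the planted node at depth $jk$.

An answer at $x$ depends only on the columns of edges touched by $x/R$. Count the decoded leaf as one more touched edge at the end of phase $2P$. A node is *reached* once its edge or an edge below it has been touched. At most $M=216\lambda^2Q+1$ nodes are reached at any given depth. Let $\mathcal B_j$ be the event that $z_{j+1}$ is reached by the end of phase $j$, and let $\mathcal B_0=\emptyset$.

Generate the instance by drawing, for each edge, one column of mean $0$ and one of mean $\gamma$, all independent. Let $\mathcal T_j$ be the table that uses the second column on the planted path down to $z_j$, and the first column elsewhere. The true table is $\mathcal T_{2P+1}$.

Fix $1\le j\le2P$, and let $U$ be the set of edges of stage $j+1$ below $z_j$. Consider a hybrid run that uses $\mathcal T_j$ before phase $j$, with the columns in $U$ set to zero, and uses $\mathcal T_{j+1}$ during phase $j$. The first table differs from the true one only below $z_j$, and the second only below $z_{j+1}$. On $\mathcal B_j\setminus\mathcal B_{j-1}$, the two runs therefore agree until $z_{j+1}$ is reached.

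Condition on the sampler's randomness, on $z_j$, and on the columns of $\mathcal T_j$ outside $U$. This fixes the components held by the hybrid run at the start of phase $j$. The node $z_{j+1}$ remains uniform among $2^k$ descendants of $z_j$. The owner of $U$ does not arrive in phase $j$, so the hybrid run sees at most $b$ fixed rows of the columns in $U$. Exactly $k$ of these columns have nonzero mean. Lemma D.1 gives
$$\Pr(\mathcal B_j\setminus\mathcal B_{j-1})\le\sqrt M\,e^{-k/4}.$$
The planted leaf is $z_{2P+1}$. It is therefore found with probability at most $2P\sqrt M\,e^{-k/4}\le1/4$, a contradiction. ∎

**Proof of Theorem 5.1.** If $\rho\ge CP^4k^6$, then $P\le\log S$, and Lemma D.2 gives the claim. Otherwise $\rho\le Ck^6\log^4S$. Indeed, this is immediate if $P\le\log S$, and $\rho\le e$ if $P>\log S$. In this case Lemma D.3 gives the claim. The additive $1$ in $b_*(P)$ is covered by $b\ge1$. ∎
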